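# A short convergence analysis of the LQP-SQP alternating direction method via approximate complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the inexact LQP-SQP alternating direction method of Alhomaidan, Bnouhachem and Latif for solvable, continuous, monotone variational inequalities with linear constraints. A scalar factorization shows that each proximal step is a Euclidean step with a nonnegative, almost complementary slack. One inequality then yields the contraction estimate, global convergence and the ergodic rate. The iterates converge if the scaling parameter $\nu_k$ is eventually constant and the proximal parameters satisfy $\sum\beta_k^2=\infty$. The $O(1/t)$ rate holds if $\inf\beta_k>0$ and $\nu_k$ increases only finitely often, and for constant $\nu_k$ it has the original constant. An example shows that both conclusions can fail if $\nu_k$ is unrestricted.

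**Keywords:** Variational inequality, logarithmic-quadratic proximal method, square quadratic proximal method, prediction-correction, complementarity.

**2010 MSC:** 90C33, 49J40.

## 1. Introduction

Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and the positive orthant. Inequalities between vectors are componentwise. For a symmetric positive definite matrix $G$, put $\langle v,w\rangle_G=v^\top Gw$ and $\|v\|_G^2=\langle v,v\rangle_G$.

Given $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and $f:\mathbb R^n_+\to\mathbb R^n$, consider the variational inequality for $f$ on $\{x\ge0: A^\top x\le b\}$. With a multiplier $y\ge 0$, it takes the form

$$(VI(\Omega,F))\qquad \text{find } u^*\in\Omega \text{ such that } (w-u^*)^\top F(u^*)\ge0,\quad\forall w\in\Omega, \tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)+Ay\\ b-A^\top x\end{pmatrix},\qquad \Omega=\mathbb R^{n+m}_+ .$$

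The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [3] replaces (1.1) by a sequence of systems of equations with positive solutions. Related kernels were studied in [4, 13], and interior extragradient methods in [2]. Prediction-correction forms of the LQP method were developed by He, Liao and Yuan [10], He, Xu and Yuan [11], and Fu and Bnouhachem [9].

Alhomaidan, Bnouhachem and Latif [1] combined an LQP term in $x$ with a square quadratic proximal (SQP) term in $y$. For $\mu\in(0,1)$, $\nu>0$ and $a,z\in\mathbb R^{n+m}_{++}$, their regularization is

$$R_\nu(a,z)_i=\begin{cases} z_i-a_i+\mu\,(a_i-a_i^2/z_i), & i\le n,\\[2pt] \frac\nu2(z_i-a_i)+\nu\mu\,(a_i-a_i^{3/2}/\sqrt{z_i}), & i>n.\end{cases} \tag{1.2}$$

The associated matrix and constants are

$$G_\nu=(1+\mu)\begin{pmatrix}I_n&0\\0&\frac\nu2 I_m\end{pmatrix},\qquad \kappa=\frac{\mu}{1+\mu},\qquad c=1-2\kappa=\frac{1-\mu}{1+\mu}.$$

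The main results of [1] are a contraction estimate, global convergence and an ergodic $O(1/t)$ rate [1, Theorems 4.1, 4.3 and 5.3]. Following [3], the analysis starts from the three-point inequality

$$(w-z)^\top q\ge\tfrac12\big(\|z-w\|_{G_\nu}^2-\|a-w\|_{G_\nu}^2\big)+\tfrac c2\|z-a\|_{G_\nu}^2,\quad \forall w\in\Omega, \tag{1.3}$$

valid when $q+R_\nu(a,z)=0$. It is proved by a different argument for each kernel. Seven further lemmas and theorems then prepare the three results, and the final limit argument is referred to earlier papers. An inner-product form of (1.3) is also standard for LQP terms; see, for example, [5, Lemma 1].

In this paper we work with the slack $G_\nu(z-a)-R_\nu(a,z)$ instead of (1.3). Its two relevant properties involve no test vector and can be read off from a factorization (Lemma 2.3). They give a single inequality (Theorem 3.2) that serves for both contraction and rate. The same slack, divided by $\beta_k$, converges along a subsequence to the value of $F$ at a cluster point, which identifies that point as a solution. No outside convergence result is used. Remarks 2.4 and 3.3 describe the ideas taken from earlier work.

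One point about the statements in [1] needs care. They use a single matrix $G$ for all iterations, which presupposes a constant $\nu$, although the algorithm may keep changing $\nu$. We prove all three theorems for constant $\nu$, with the original constants and the full parameter range. We also prove the following extensions.

* The contraction estimate holds at each step for arbitrary $\nu_k$ (Theorem 4.1).
* The iterates converge if $\nu_k$ is eventually constant and $\sum\beta_k^2=\infty$. The latter condition is weaker than the hypothesis $\inf\beta_k>0$ of [1] (Theorem 4.2).
* The ergodic rate is $O(1/t)$ if $\inf\beta_k>0$ and $\nu_k$ increases only finitely often (Theorem 5.1).

If Theorems 4.3 and 5.3 of [1] are read as allowing unlimited changes of $\nu_k$, they are false (Section 6).

The standing hypotheses are those of [1].

**Assumption A.**

**A1.** The mapping $f$ is continuous and monotone on $\mathbb R^n_+$. Hence $F$ is continuous and monotone on $\Omega$.

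**A2.** The set $\Omega^*$ of solutions of (1.1) is not empty.

## 2. LQP-SQP ADM

We recall the method of [1], with the step length chosen in Sections 3–5 of that paper. We abbreviate $R_{\nu_k}$ and $G_{\nu_k}$ to $R_k$ and $G_k$, and write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm of $G_k$.

**Algorithm 2.1.**

**Step 0.** Choose $\mu,\eta\in(0,1)$, $\gamma\in(0,2)$, $u^0\in\mathbb R^{n+m}_{++}$ and $\beta_0,\nu_0>0$. Set $k=0$.

**Step 1.** *Prediction.* Adjusting $\beta_k>0$ if necessary, find $\tilde u^k\in\mathbb R^{n+m}_{++}$ such that

$$\xi^k:=\beta_kF(\tilde u^k)+R_k(u^k,\tilde u^k)\quad\text{satisfies}\quad \|G_k^{-1}\xi^k\|_k^2\le c\eta^2\|u^k-\tilde u^k\|_k^2. \tag{2.1}$$

Stop if $\tilde u^k=u^k$.

**Step 2.** *Correction.* Put

$$e^k=u^k-\tilde u^k,\qquad d^k=e^k+G_k^{-1}\xi^k,\qquad \varphi_k=\langle e^k,d^k\rangle_k-\kappa\|e^k\|_k^2,$$

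$$\alpha_k=\varphi_k/\|d^k\|_k^2,\qquad \tau_k=c\gamma\alpha_k .$$

Let $u^{k+1}\in\mathbb R^{n+m}_{++}$ solve

$$\tau_k\beta_kF(\tilde u^k)+R_k(u^k,u^{k+1})=0. \tag{2.2}$$

**Step 3.** Choose $\beta_{k+1},\nu_{k+1}>0$, increase $k$ by one and return to Step 1.

**Remark 2.2.** Expanding gives $\varphi_k=\|x^k-\tilde x^k\|^2+\frac{\nu_k}2\|y^k-\tilde y^k\|^2+(e^k)^\top\xi^k$. Thus $\alpha_k$ is the step $\alpha_k^*$ of [1], where $\gamma$ is restricted to $[1,2)$. Our proofs do not depend on how Steps 1 and 3 are carried out. The particular rule of [1] is recalled in Section 6.

Each $R_\nu(a,z)_i$ is an increasing bijection from $z_i\in(0,\infty)$ onto $\mathbb R$, so (2.2) has exactly one solution. If the algorithm stops, then $\xi^k=0$ and $F(u^k)=0$, so $u^k\in\Omega^*$. From now on we consider an infinite run.

The next lemma is all that the convergence analysis uses about the two kernels.

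**Lemma 2.3.** *For $a,z\in\mathbb R^{n+m}_{++}$, the vector $s=G_\nu(z-a)-R_\nu(a,z)$ satisfies*

$$s\ge0,\qquad z^\top s\le\kappa\|z-a\|_{G_\nu}^2 .$$

*Proof.* By (1.2), $z_is_i=\mu(z_i-a_i)^2$ for $i\le n$. For $i>n$,

$$z_is_i=\tfrac{\mu\nu}2\big(z_i^2-3a_iz_i+2a_i\sqrt{a_iz_i}\big)=\tfrac{\mu\nu}2\big(\sqrt{z_i}-\sqrt{a_i}\big)^2\big(z_i+2\sqrt{a_iz_i}\big),$$

and the last factor lies between $0$ and $(\sqrt{z_i}+\sqrt{a_i})^2$. In both cases $0\le z_is_i\le\kappa(G_\nu)_{ii}(z_i-a_i)^2$. Sum over $i$. $\square$

**Remark 2.4.** Lemma 2.3 is the complementarity form of (1.3), and is equivalent to it. Two-sided scalar bounds on the kernel, of which the factorization is an explicit instance, underlie [4, 13]. The lemma says that the solution $z$ of $q+R_\nu(a,z)=0$ is a feasible inexact projection of $a-G_\nu^{-1}q$ onto $\Omega$, relative to $a$ and with tolerance $\kappa$. This notion, here in the metric $G_\nu$, is that of Díaz Millán, Ferreira and Ugon [8, Definition 2], who analyze methods with other step-size rules.

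## 3. Basic results

In this section $k$ is fixed. We drop it from the notation, including that of the inner product and norm, and put $u^+=u^{k+1}$ and $p=u-u^+$. By Lemma 2.3, the prediction (2.1) and the correction (2.2) take the form

$$\beta F(\tilde u)=Gd+s,\qquad s\ge0,\qquad \tilde u^\top s\le\kappa\|e\|^2, \tag{3.1}$$

$$\tau\beta F(\tilde u)=Gp+s^+,\qquad s^+\ge0,\qquad (u^+)^\top s^+\le\kappa\|p\|^2. \tag{3.2}$$

We first record the step-length bound of [1, (3.14)–(3.15)].

**Lemma 3.1.** *We have*

$$2\varphi\ge\|d\|^2+c(1-\eta^2)\|e\|^2. \tag{3.3}$$

*In particular, $\alpha$ is well defined, $\alpha\ge\frac12$ and $\tau\ge c\gamma/2$.*

*Proof.* By (2.1), $c\eta^2\|e\|^2\ge\|d-e\|^2=\|d\|^2-2\varphi+c\|e\|^2$, which is (3.3). Since $e\ne0$, we get $\varphi>0$. The definition of $\varphi$ then forces $d\ne0$, and (3.3) gives $\alpha\ge\frac12$. $\square$

**Theorem 3.2.** *For every $w\in\Omega$,*

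$$2\tau\beta(\tilde u-w)^\top F(w)+(2-\gamma)\tau\varphi\le\|u-w\|^2-\|u^+-w\|^2. \tag{3.4}$$

*Proof.* Write $\tilde u-w=(\tilde u-u^+)+(u^+-w)$, and use (3.1) on the first part and (3.2) on the second. Since $\tilde u-u^+=p-e$, $(u^+)^\top s\ge0$ and $w^\top s^+\ge0$,

$$\begin{aligned}
\tau\beta(\tilde u-w)^\top F(\tilde u)&=\tau(\tilde u-u^+)^\top(Gd+s)+(u^+-w)^\top(Gp+s^+)\\
&\le\tau\langle p-e,d\rangle+\tau\kappa\|e\|^2+\langle u^+-w,p\rangle+\kappa\|p\|^2\\
&=\tau\langle p,d\rangle-\tfrac c2\|p\|^2-\tau\varphi+\tfrac12\big(\|u-w\|^2-\|u^+-w\|^2\big).
\end{aligned}$$

The last line uses the definition of $\varphi$ and $u-w=(u^+-w)+p$. As $\tau=c\gamma\alpha$ and $\varphi=\alpha\|d\|^2$,

$$\tau\langle p,d\rangle-\tfrac c2\|p\|^2=\tfrac\gamma2\tau\varphi-\tfrac c2\|p-\gamma\alpha d\|^2\le\tfrac\gamma2\tau\varphi .$$

Finally, $(\tilde u-w)^\top F(w)\le(\tilde u-w)^\top F(\tilde u)$ by monotonicity. $\square$

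**Remark 3.3.** Splitting at $u^+$ and completing a square is the classical extragradient device. It was used for ergodic bounds by Nemirovski [12] and, with a step of the form $\gamma\alpha$, by Cai, Gu and He [6] for projection and contraction methods. It also appears in [1, Section 5]. In the form (3.1)–(3.2), the interior kernels add only the two terms containing $\kappa$ to the Euclidean calculation.

## 4. Convergence of the method

**Theorem 4.1.** *For arbitrary $\beta_k,\nu_k>0$ and every $u^*\in\Omega^*$,*

$$\|u^k-u^*\|_k^2-\|u^{k+1}-u^*\|_k^2\ \ge\ \frac{c\gamma(2-\gamma)}2\,\varphi_k\ \ge\ \frac{\gamma(2-\gamma)(1-\eta^2)}4\Big(\frac{1-\mu}{1+\mu}\Big)^2\|u^k-\tilde u^k\|_k^2 .$$

*Proof.* Take $w=u^*$ in (3.4). The first term is nonnegative by (1.1), and Lemma 3.1 gives both bounds. $\square$

**Theorem 4.2.** *Suppose that $\nu_k$ is eventually constant and $\sum_k\beta_k^2=\infty$, as is the case when $\inf_k\beta_k>0$. Then $\{u^k\}$ converges to a solution of $VI(\Omega,F)$.*

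*Proof.* After discarding finitely many iterations, we may assume that $G_k=G$ for all $k$. By Theorem 4.1, $\|u^k-u^*\|_G$ is nonincreasing for each $u^*\in\Omega^*$, and $\sum\varphi_k<\infty$. Since $\sum\beta_k^2=\infty$ and $\{u^k\}$ is bounded, there is a subsequence along which $\varphi_k/\beta_k^2\to0$ and $u^k\to u^\infty\in\Omega$.

By (3.3), the vectors $e^k$, $e^k/\beta_k$ and $d^k/\beta_k$ tend to zero along this subsequence. Hence $\tilde u^k\to u^\infty$, and the slack $s^k$ in (3.1) satisfies

$$0\le \frac{s^k}{\beta_k}=F(\tilde u^k)-\frac{Gd^k}{\beta_k}\to F(u^\infty),\qquad (\tilde u^k)^\top\frac{s^k}{\beta_k}\le\frac{\kappa\|e^k\|_G^2}{\beta_k}\to0 .$$

Thus $F(u^\infty)\ge0$ and $(u^\infty)^\top F(u^\infty)\le0$, so $u^\infty\in\Omega^*$. The sequence $\|u^k-u^\infty\|_G$ is therefore nonincreasing. It tends to zero because a subsequence does. $\square$

## 5. Convergence rate

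As in [1], the accuracy of a point $\bar u\in\Omega$ is measured by $(\bar u-w)^\top F(w)$, with $w=(w_x,w_y)$ ranging over a bounded subset of $\Omega$. Put

$$\Upsilon_t=\sum_{k=0}^t\tau_k\beta_k,\qquad \bar u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\tau_k\beta_k\tilde u^k\in\Omega .$$

**Theorem 5.1.** *For arbitrary $\beta_k,\nu_k>0$, every $t\ge0$ and every $w\in\Omega$,*

$$(\bar u_t-w)^\top F(w)\le\frac{\|u^0-w\|_{G_0}^2+E_t(w)}{2\Upsilon_t},\qquad E_t(w)=\frac{1+\mu}2\sum_{k=1}^t(\nu_k-\nu_{k-1})\|y^k-w_y\|^2, \tag{5.1}$$

*where the norm in $E_t$ is Euclidean. Moreover:*

(i) *If $\nu_k$ is constant, or merely nonincreasing, then*

$$(\bar u_t-w)^\top F(w)\le\frac{\|u^0-w\|_{G_0}^2}{2\Upsilon_t}. \tag{5.2}$$

(ii) *If $\underline\beta:=\inf_k\beta_k>0$, then $\Upsilon_t\ge c\gamma\underline\beta(t+1)/2$. If in addition $\nu_k$ increases only finitely often, then $(\bar u_t-w)^\top F(w)\le C/(t+1)$ on each bounded subset of $\Omega$, with $C$ independent of $t$ and $w$.*

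*Proof.* Drop the nonnegative term $(2-\gamma)\tau_k\varphi_k$ from (3.4) and sum over $k=0,\dots,t$. Since

$$\|u^k-w\|_k^2-\|u^k-w\|_{k-1}^2=\tfrac{1+\mu}2(\nu_k-\nu_{k-1})\|y^k-w_y\|^2,$$

the right-hand sides add up to $\|u^0-w\|_{G_0}^2+E_t(w)-\|u^{t+1}-w\|_t^2$. This proves (5.1).

In case (i), $E_t\le0$. In case (ii), the bound on $\Upsilon_t$ follows from Lemma 3.1. Only the finitely many indices with $\nu_k>\nu_{k-1}$ contribute positively to $E_t$, so $E_t$ is bounded above on bounded sets, uniformly in $t$. $\square$

For constant $\nu_k$, inequality (5.2) is exactly [1, Theorem 5.3]. If also $\underline\beta>0$, accuracy $\epsilon$ on $\{w\in\Omega:\|w-u^0\|_{G_0}\le D\}$ is reached as soon as

$$t+1\ge\frac{(1+\mu)D^2}{(1-\mu)\gamma\underline\beta\,\epsilon},$$

which is the iteration bound given there.

## 6. An example with unlimited changes of $\nu_k$

Restrictions on how a metric may vary are usual in Fejér-type arguments; see [7]. We show that the update rule of [1] does not remove the need for one. This section is not used in the proofs above.

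Write $\xi^k=(\xi^k_x,\xi^k_y)$ and put

$$r_k=\frac{\|G_k^{-1}\xi^k\|_k}{\sqrt c\,\|e^k\|_k},\qquad t_1=\frac{\|\xi_x^k\|}{\sqrt{1+\mu}},\qquad t_2=\frac{\|\xi^k_y\|}{\sqrt{\nu_k}} .$$

In [1], the predictor is accepted and $\beta_k$ is left unchanged when $\frac12<r_k\le\eta$. The parameter $\nu_k$ is halved if $t_1>4t_2$ and doubled if $t_2>4t_1$.

**Example 6.1.** Let $n=m=1$, $f(x)=x-1$, $A=0$ and $b=1$. Then $F(x,y)=(x-1,1)$, Assumption A holds and $\Omega^*=\{(1,0)\}$. Take any $\mu\in(0,1)$, $\gamma\in(0,2)$ and $\eta\in(\frac12,1)$. Put $\sigma=\eta\sqrt c$, and start from $u^0=(1,9)$ with $\beta_0=\nu_0=1$. We construct inductively a run with $x^k=1$, $\beta_k=1$ and $\nu_k=2^k$.

Let $\rho_k(z)$ be the second component of $R_k(u^k,(1,z))$. Both of its summands in (1.2) have the sign of $z-y^k$, so

$$|z-y^k|\le 2^{1-k}|\rho_k(z)|. \tag{6.1}$$

Take $\tilde x^k=1$, and let $\tilde y^k$ be the root of

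$$1+\rho_k(z)+\sigma\tfrac{(1+\mu)\nu_k}{2}(z-y^k)=0 .$$

The left-hand side increases from $-\infty$ to $1$ on $(0,y^k]$. Hence $0<\tilde y^k<y^k$ and $-1<\rho_k(\tilde y^k)<0$. By construction $\xi^k=\sigma G_ke^k$, so $r_k=\eta$ and $t_1=0<t_2$. The predictor is accepted, $\beta_{k+1}=1$ and $\nu_{k+1}=2^{k+1}$.

Since $d^k=(1+\sigma)e^k$, the step

$$\tau_k=c\gamma\,\frac{1+\sigma-\kappa}{(1+\sigma)^2}<2$$

is independent of $k$. The correction gives $x^{k+1}=1$ and $\rho_k(y^{k+1})=-\tau_k$, which completes the induction. By (6.1),

$$0<y^k-y^{k+1}<2^{2-k},\qquad 0<y^k-\tilde y^k<2^{1-k}.$$

Therefore $u^k$, $\tilde u^k$ and $\bar u_t$ all converge to a point $(1,y^\infty)$ with $y^\infty\ge9-8=1$. This point is not a solution, although $\inf\beta_k=1$. Moreover, for $w=(1,0)$ we have $(\bar u_t-w)^\top F(w)\to y^\infty\ge1$, while $\Upsilon_t\to\infty$. So (5.2) fails for large $t$, whatever fixed matrix is used in place of $G_0$.

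The example uses the freedom in the choice of predictor that (2.1) allows, as does [1, Algorithm 2.1]. We do not decide whether the particular explicit predictor of [1, Remark 2.2] converges when $\nu_k$ changes infinitely often.

## 7. Conclusions

The LQP and SQP equations differ from a Euclidean step by a nonnegative slack whose complementarity defect is at most $\kappa<\frac12$ times the squared step. Under Assumption A, this fact and the single inequality (3.4) prove the three main theorems of [1] for constant $\nu_k$. When $\inf\beta_k>0$, convergence and the $O(1/t)$ rate persist under finitely many changes of $\nu_k$, and both can fail under infinitely many.
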